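# Exactly unbiased Barrier Hamiltonian Monte Carlo with truncated implicit solvers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Barrier Hamiltonian Monte Carlo (BHMC) samples from a Gibbs distribution $\pi$ on a convex set by using the Hessian of a self-concordant barrier as a metric. Its integrator is implicit, and the known reversibility theorems require a solver that is exact, or exactly involutive. We show that this requirement matters: with any fixed number of fixed-point iterations and any positive tolerance in the involution check, the chain can be biased. We then replace the check by a randomization of the implicit solves. The resulting algorithm, e-BHMC, needs no additional solve and no Jacobian. It is exactly reversible up to momentum reversal for every step-size and every measurable solver. A cancellation specific to Hessian metrics shows that it recovers the ideal acceptance probability as the solver becomes accurate. With fixed-point solvers, it converges from every initial state. For an $\alpha$-regular $\nu$-self-concordant barrier in dimension $d$, eight iterations per solve suffice to sample uniform and exponential targets in $\tilde O(\alpha^3\nu d^{3/2})$ steps from a warm start.

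## 1 Introduction

Riemannian Manifold Hamiltonian Monte Carlo (Girolami & Calderhead, 2011) becomes a constrained sampler when its metric is the Hessian of a barrier (Lee & Vempala, 2018; Kook et al., 2022). Its standard symplectic integrators are implicit, and their equations may have several roots or none. Noble, De Bortoli & Durmus (2023) therefore proposed n-BHMC, which reruns the solver backwards and rejects the move unless it returns to within a tolerance $\eta$ of its starting point.

Their main theorem establishes reversibility up to momentum reversal, with two restrictions. It assumes that the numerical map is locally an exact involution (their assumption A3). It also concerns a modified algorithm, which tests the step-size against a local critical value that is impractical to compute. Lelièvre, Santet & Stoltz (2023) treat every step-size, but their solver returns exact roots and their check is an exact equality. Neither result covers a solver that returns an approximate root and is only approximately involutive. Neither proves that the chain converges.

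This paper removes these restrictions. Our contributions are the following.

1. Truncated n-BHMC with partial momentum refreshment is biased, already on an interval (Proposition 2). The algorithm must therefore be changed.
2. We introduce exact BHMC (e-BHMC). It satisfies the conclusion of the theorem of Noble et al. for every step-size and every Borel solver. With fixed-point solvers it is ergodic (Theorem 4).
3. For every step-size, e-BHMC reproduces the ideal move and the exact involution check in the limit of accurate solves (Proposition 3).
4. We give explicit global step-sizes and convergence rates for all regular barriers. The number of fixed-point iterations depends neither on the dimension nor on the accuracy (Theorem 5).

Section 2 describes the setting and Section 3 the algorithm. Section 4 contains the results and Section 5 discusses earlier work. The longer proofs are in the appendices.

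**Notation.** We write $|\cdot|$ for the Euclidean norm, $\|e\|_x^2=e^\top g(x)e$ and $\|p\|_{x,*}^2=p^\top g(x)^{-1}p$. A Gaussian density is denoted by $\mathrm N(\cdot\,;m,\Sigma)$, and $\gamma$ is the standard Gaussian law. Momentum reversal is $s(x,p)=(x,-p)$. Constants in $\lesssim$ and $O(\cdot)$ are universal, except in Appendices A and B.

## 2 Setting and Background

The target is the probability measure $\pi(dx)\propto e^{-V(x)}dx$ on $\mathsf M$, with $V\in C^2(\mathsf M)$. Throughout, we keep the first two assumptions of Noble et al.

**A1.** $\mathsf M\subset\mathbb R^d$ is open, convex and bounded.

**A2.** $g=D^2\phi$, where $\phi$ is an $\alpha$-regular $\nu$-self-concordant barrier on $\mathsf M$, with $\alpha,\nu\ge1$.

### 2.1 The Hamiltonian and its discretization

Set
$$U=V+\tfrac12\log\det g,\qquad H(x,p)=U(x)+\tfrac12\|p\|_{x,*}^2 .$$
The probability measure $\bar\pi=\bar Z^{-1}e^{-H}dx\,dp$ has position marginal $\pi$. The function
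$$F(x,q)=\partial_xH(x,q)=\nabla U(x)-\tfrac12D^3\phi(x)[g(x)^{-1}q,g(x)^{-1}q]$$
is even in $q$. For a step-size $h=2\tau$, the Störmer–Verlet step $(x,p)\mapsto(y,p')$ of n-BHMC is defined by
$$p=q+\tau F(x,q),\qquad x+\tau g(x)^{-1}q=c=y-\tau g(y)^{-1}q,\qquad p'=q-\tau F(y,q).\tag{1}$$
We call $(c,q)$ its midpoint.

### 2.2 Self-concordance and regularity

Let $|e|_{\mathsf M,x}=\inf\{1/t:t>0,\ x\pm te\in\mathsf M\}$. Regularity means that $\phi\in C^4$ and
$$|D^4\phi(x)[e,e,e,e]|\le\alpha(\alpha+1)\|e\|_x^2\,|e|_{\mathsf M,x}^2 .\tag{2}$$
We use the following standard facts (Nesterov, 2003, Chapter 4; Noble et al., 2023, Appendix C).

- In the norm $\|\cdot\|_x$, the multilinear forms $D\phi$, $D^3\phi$ and $D^4\phi$ have norms at most $\sqrt\nu$, $2$ and $\alpha(\alpha+1)$.
- $D\phi(x)[y-x]\le\nu$ for all $x,y\in\mathsf M$.
- If $r=\|y-x\|_x<1$, then $y\in\mathsf M$ and $(1-r)^2g(x)\preceq g(y)\preceq(1-r)^{-2}g(x)$.

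By *coordinates at* $o\in\mathsf M$ we mean affine coordinates in which $o=0$ and $g(o)=I$. In such coordinates, for $|x|\le1/2$,
$$g(x)^{\pm1}=I+O(|x|),\qquad \|Dg(x)\|\lesssim1,\qquad\|D^2g(x)\|\lesssim\alpha^2 .\tag{3}$$

**Examples.** A2 holds with $\alpha=2$ and $\nu=m$ for the logarithmic barrier of a polytope with $m$ constraints. The same is true for the log-determinant barrier of an $m\times m$ linear matrix inequality. Indeed, along a line both have the form $\text{const}-\sum_i\log(1+t\lambda_i)$, and (2) reads $6\sum\lambda_i^4\le6(\sum\lambda_i^2)\max\lambda_i^2$.

## 3 The e-BHMC algorithm

### 3.1 Solvers

The scheme (1) involves two implicit equations:
$$\text{(M)}\quad q+\tau F(x,q)=p\ \text{ in the unknown } q,\qquad\text{(P)}\quad x+\tau g(x)^{-1}q=c\ \text{ in the unknown } x .$$
A pair of *solvers* is any pair of Borel maps $\mathsf q(x,p)\in\mathbb R^d$ and $\mathsf x(c,q)\in\mathsf M$, defined on Borel sets. No accuracy is required.

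The *$K$-step fixed-point solvers*, for $K\ge1$, return $q^K$ and $x^K$, where
$$q^0=p-\tau\nabla U(x),\quad q^{j+1}=p-\tau F(x,q^j),\qquad x^0=c,\quad x^{j+1}=c-\tau g(x^j)^{-1}q .\tag{4}$$
The second is undefined if an iterate lies outside $\mathsf M$.

For any triple $(x,c,q)$, whether or not it solves (P), define
$$\mathsf p(x,c,q)=\tau^{-1}g(x)(c-x)+\tau F(x,q).\tag{5}$$
The algorithm is built on the fact that (M) and (P) have the same residual and the same linearization when $p=\mathsf p(x,c,q)$. To state this, put $w=\tau q$, $w_0=\tau p-\tau^2\nabla U(x)$ and
$$N_x(w)=-\tfrac12D^3\phi(x)[g(x)^{-1}w,g(x)^{-1}w],\qquad b_x(w)=w+N_x(w),\qquad a_w(x)=x+g(x)^{-1}w .$$
Then (M) reads $b_x(w)=w_0$ and (P) reads $a_w(x)=c$.

**Lemma 1.** *If $p=\mathsf p(x,c,q)$, then*
$$b_x(w)-w_0=g(x)(a_w(x)-c)=:r,\qquad Db_x(w)\,g(x)=g(x)\,Da_w(x)=:\Gamma .$$

*Proof.* By (5), $w_0=g(x)(c-x)+N_x(w)$, so both residuals equal $w-g(x)(c-x)$. Let $v=g(x)^{-1}w$. The two matrices map a vector $e$ to $g(x)e-D^3\phi(x)[\cdot,v,e]$ and to $g(x)e-D^3\phi(x)[e,v,\cdot]$. These agree because $D^3\phi$ is symmetric. ∎

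### 3.2 Steps of the algorithm

**Algorithm (e-BHMC).** The parameters are $h=2\tau>0$, a refreshment rate $\beta\in(0,1]$, a noise level $\delta>0$ and a pair of solvers. One iteration from $(x,p)$ is as follows.

**Step 1: refreshment.** Replace $p$ by $\sqrt{1-\beta}\,p+\sqrt\beta\,G$, with $G\sim\mathrm N(0,g(x))$.

**Step 2: randomized forward solves.** Draw independent $\xi_1,\xi_2\sim\gamma$ and compute
$$q=\mathsf q(x,p)+\delta g(x)^{1/2}\xi_1,\qquad c=x+\tau g(x)^{-1}(p-\tau F(x,q)),$$
$$\hat y=\mathsf x(c,-q),\qquad y=\hat y+\tau\delta g(\hat y)^{-1/2}\xi_2,\qquad\tilde p=\mathsf p(y,c,-q).$$

**Step 3: backward solves and filter.** Compute $\hat x=\mathsf x(c,q)$ and
$$\xi_1'=\delta^{-1}g(y)^{-1/2}(-q-\mathsf q(y,\tilde p)),\qquad\xi_2'=(\tau\delta)^{-1}g(\hat x)^{1/2}(x-\hat x).$$
Move to $(y,\tilde p)$ with probability $1\wedge\rho$, where
$$\rho=e^{H(x,p)-H(y,\tilde p)}\;e^{(|\xi_1|^2+|\xi_2|^2-|\xi_1'|^2-|\xi_2'|^2)/2}\left(\frac{\det g(\hat x)\det g(y)}{\det g(x)\det g(\hat y)}\right)^{1/2}.\tag{6}$$
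If $y\notin\mathsf M$ or a solver is undefined, set $\rho=0$.

**Steps 4 and 5.** Reverse the momentum, then refresh it as in Step 1.

Like n-BHMC with its check, an iteration makes two forward and two backward solves. The extra work consists of two Gaussian vectors and two factorizations of $g$.

### 3.3 Why a tolerance is not enough

By *truncated n-BHMC* we mean Algorithm 1 of Noble et al. with tolerance $\eta$ and $K$ fixed-point iterations for each implicit equation of (1). The iterations start from the input of the implicit step, namely $p-\tau\nabla U(x)$ for $q$ and $x$ for $y$.

**Proposition 2.** *Let $\pi$ be uniform on $(0,1)$, with the logarithmic barrier. For all $K\ge1$, $h>0$, $\eta>0$ and $\beta\in(0,1)$, truncated n-BHMC does not leave $\bar\pi$ invariant.*

The proof is in Appendix A. It exhibits moves that pass the check but contract volume.

## 4 Theoretical results

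### 4.1 From randomized to ideal integrators

Adding small noise to a deterministic proposal is normally costly. The map stretches the noise, so the ratio of the forward and backward noise densities does not tend to one as $\delta\to0$.

Lemma 1 prevents this. The noise added in (M) reappears, with the same length to first order, as the discrepancy in (P). Thus $|\xi_2'|\approx|\xi_1|$, and likewise $|\xi_1'|\approx|\xi_2|$. We call a fixed point *attracting* if the derivative of the iteration there has spectral radius below one.

**Proposition 3.** *Let $h>0$ and let $(x,p,q,c,y,p')$ solve (1). Suppose that the iterations (4) with inputs $(x,p)$, $(c,-q)$, $(c,q)$ and $(y,-p')$ converge to attracting fixed points, the first two being $q$ and $y$. Fix $\xi_1,\xi_2$, and let $K\to\infty$ and $\delta\to0$ with $\log(1/\delta)=o(K)$. Then the proposal of Step 2 tends to $(y,-p')$, and*
$$\rho\longrightarrow\begin{cases}e^{H(x,p)-H(y,p')}&\text{if the last two fixed points are }x\text{ and }-q,\\0&\text{otherwise.}\end{cases}$$

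The limit is the ideal Metropolis filter with an exact involution check. The proof is in Appendix B.

### 4.2 Reversibility and ergodicity

Let $Q$ be the transition kernel of e-BHMC. Let $\|Q\|_0$ be its operator norm on the mean-zero functions of $L^2(\bar\pi)$.

**Theorem 4.** *Assume A1 and A2. Let $h>0$, $\delta>0$ and $\beta\in(0,1]$ be arbitrary.*

*(a) For any pair of solvers and any bounded measurable $\varphi$,*
$$\iint\varphi(z,z')\,\bar\pi(dz)Q(z,dz')=\iint\varphi(s(z'),s(z))\,\bar\pi(dz)Q(z,dz').$$
*In particular, $\bar\pi Q=\bar\pi$.*

*(b) For the fixed-point solvers with any $K\ge1$, we have $\|Q^n(z,\cdot)-\bar\pi\|_{\rm TV}\to0$ for every $z$.*

*(c) If moreover $V$ is convex and $\sup_x\|\nabla V(x)\|_{x,*}<\infty$, then $\|Q\|_0<1$.*

*Proof.* (a) Start Step 2 from $(x,p)\sim\bar\pi$. For fixed $(x,q)$, the map $p\mapsto c$ is affine. Its inverse is (5), which has Jacobian $\tau^{-d}\det g(x)$. Hence $(x,c,q,y)$ has the sub-probability density $f=f_1(x,c,q)\,k(y\mid c,-q)$, where
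$$f_1(x,c,q)=\frac{e^{-H(x,p)}\det g(x)}{\bar Z\,\tau^d}\,\mathrm N\big(q;\mathsf q(x,p),\delta^2g(x)\big),\qquad k(x\mid c,q)=\mathrm N\big(x;\hat x,\tau^2\delta^2g(\hat x)^{-1}\big).\tag{7}$$
Here $p=\mathsf p(x,c,q)$ and $\hat x=\mathsf x(c,q)$, and a factor is zero where its solver is undefined.

The involution $\iota(x,c,q,y)=(y,c,-q,x)$ preserves Lebesgue measure on $\mathsf M\times\mathbb R^{2d}\times\mathsf M$. It exchanges $(x,p)$ and $(y,\tilde p)$. Comparing (6) with (7) gives $\rho=f\circ\iota/f$. Accepted moves therefore have the $\iota$-invariant density $\min(f,f\circ\iota)$. Rejected moves lie on the diagonal, so the kernel $T$ of Steps 2–3 is $\bar\pi$-reversible.

Let $S\varphi=\varphi\circ s$, and let $P_0$ be the refreshment operator. Both are self-adjoint on $L^2(\bar\pi)$, and they commute. Since $Q=P_0TSP_0$, we obtain $Q^*=P_0STP_0=SQS$, which is the claim.

(b) The solver $\mathsf q$ is defined everywhere. Both $\mathsf x(c,\pm q)$ are defined for $(c,q)$ in an open neighbourhood of $\mathsf M\times\{0\}$. For such $(c,q)$, we have $\min(f,f\circ\iota)>0$ for all $x,y\in\mathsf M$. Both refreshments have positive densities in the momentum. Hence $Q(z,A)>0$ for every $z$ and every $A$ of positive Lebesgue measure.

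The chain is thus irreducible and aperiodic. It converges from $\bar\pi$-almost every point (Tierney, 1994, Theorem 1), and so from every absolutely continuous law.

Now fix any initial state. At the end of the first iteration with an accepted move, the law of the state is absolutely continuous. Until then $x$ is constant, and the momentum follows an ergodic Gaussian autoregression $(p_j)$. The probability of never accepting is $\mathbb E\prod_j(1-A_x(p_j))$, where $A_x(p)$ is the acceptance probability. Since $A_x>0$ on a set of positive measure, the ergodic theorem shows that this probability is zero.

Part (c) is proved in Appendix E. ∎

### 4.3 Global step-sizes and convergence rates

**A4.** $V$ is convex and $D^2V\preceq Bg$ on $\mathsf M$, for some $B\ge d$.

Uniform and exponential targets satisfy A4 with $B=d$.

**Theorem 5.** *There are universal constants $c_\star,C>0$ with the following property. Assume A1, A2 and A4. Let $\beta\in(0,1]$, and use the fixed-point solvers with any $K\ge8$.*

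*(a) Suppose that $\|\nabla V(x)\|_{x,*}\le B$ on $\mathsf M$. If $\delta=c_\star/B$ and $h\le c_\star/(\alpha B)$, then*
$$\|Q\|_0\le1-\frac{\beta h^2}{C\alpha\nu}.$$

*(b) Let $\mu\le\Lambda\bar\pi$ be a probability measure and $\varepsilon\in(0,1)$. Put*
$$\ell=C\log\frac{2\alpha\nu B\Lambda}{\varepsilon},\qquad\delta=\frac{c_\star}{B+\ell},\qquad h=\frac{c_\star}{\alpha(B+\ell)^{3/4}\ell^{1/4}}.$$
*Then $\|\mu Q^n-\bar\pi\|_{\rm TV}\le\varepsilon$ for all $n\ge C\beta^{-1}\alpha^3\nu(B+\ell)^{3/2}\ell^{3/2}$.*

Part (b) needs no bound on $\nabla V$. The proof is in Appendices C–E, and we outline it here. A quantitative form of Lemma 1 reduces $\log\rho$ to the energy error of the ideal scheme. For a fixed midpoint position $c$, this error is an odd function of $q$ with a small Lipschitz constant. A deterministic bound gives (a). Gaussian concentration conditionally on $c$ permits the larger step-size in (b).

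**Comparison with Noble et al. (2023).** Theorem 4(a) gives the conclusion of their main theorem for an algorithm that terminates after a prescribed number of operations. It needs neither A3 nor a state-dependent test on $h$. They leave open irreducibility, the existence of a global step-size, and the effect of the tolerance on the bias. Theorems 4 and 5 settle the first two questions for e-BHMC. Proposition 2 shows that no positive tolerance removes the bias of n-BHMC in general.

## 5 Related work

**Enforcing reversibility.** Involution checks were introduced by Zappa et al. (2018) and brought to HMC by Lelièvre et al. (2019). The closest result to Theorem 4(a) is that of Lelièvre et al. (2023), which covers general Hamiltonians but requires exact roots. Brofos & Lederman (2021) study how solver thresholds break reversibility and volume preservation. Lan et al. (2015) avoid nonlinear solves by changing to a Lagrangian integrator with a Jacobian correction.

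Our proof of Theorem 4(a) uses the Metropolis construction for involutions (Tierney, 1998). Perturbing the output of a numerical routine and rerunning the routine for the reverse move appears in the mode-jumping proposals of Tjelmeland & Hegstad (2001). The new ingredient is the coupling (5) of the two implicit equations, which makes the noise densities cancel.

**Mixing with barriers.** For Metropolized Riemannian HMC with exactly solved implicit integrators, Kook et al. (2023) prove a warm-start bound of $\tilde O(md^3)$ for exponential targets on polytopes. In that setting, Theorem 5(b) gives $\tilde O(md^{3/2})$ with truncated solves. For uniform sampling with the Dikin walk, Narayanan (2016) obtains bounds of order $\nu d^2$ for hyperbolic barriers and $\nu^2d^3$ for general ones.

Methods specific to polytopes can be faster. For uniform targets, see Lee & Vempala (2018) and Gatmiry et al. (2024) for the continuous dynamics, and Gu et al. (2026) for an approximate sampler with $\tilde O(m)$ iterations.

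**Proof techniques.** We use the conductance method of Lovász & Simonovits (1993), the notion of barrier symmetry of Laddha et al. (2020), and weak Poincaré inequalities as in Andrieu et al. (2022). Lemma 9 is a one-shot coupling argument (see Bou-Rabee & Eberle, 2023). Lemma 10 is in the spirit of the long-step estimates of Nesterov & Nemirovski (1998). Bounding rejections at stationarity to allow larger steps is familiar from the analysis of the Metropolis-adjusted Langevin algorithm (Chen & Gatmiry, 2023).

## 6 Discussion

In e-BHMC, the accuracy of the solver affects the speed of the chain but never its invariant law. Exactness is meant in real arithmetic, and rounding errors are not modelled. We have not run numerical experiments, and we do not claim that the exponents in Theorem 5 are optimal. Our bounds are best at $\beta=1$, so they do not show whether persistent momentum accelerates the algorithm.

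## Organisation of the supplementary

Appendices A and B prove Propositions 2 and 3. Appendix C contains the local estimates on one step of e-BHMC. Appendix D converts such estimates into convergence rates. Appendix E completes the proofs of Theorems 4 and 5.

## A Proof of Proposition 2

Let $\Phi(x,p)=(y,-p')$ be the truncated map. Let $\mathsf m$ be the density of $\bar\pi$ multiplied by the acceptance probability. Where the check passes, $\mathsf m=\min(\bar\pi,\bar\pi\circ\Phi)$.

Suppose that $\bar\pi$ is invariant. For $\beta<1$, refreshment is a nonzero dilation followed by a Gaussian convolution on each fibre, so it is injective on finite measures. Hence the Metropolis step itself preserves $\bar\pi$. This means that $\Phi_\#(\mathsf m\,dz)=\mathsf m\,dz$. Wherever $\Phi$ is a local diffeomorphism, it follows that
$$(\mathsf m\circ\Phi)\,|\det D\Phi|\ge\mathsf m\quad\text{almost everywhere}.\tag{8}$$

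The algorithm commutes with dilations. After dilating a neighbourhood of the endpoint $0$, the barrier converges to $-\log x$ up to a constant, smoothly on compact subsets of $(0,\infty)$. It is therefore enough to work with this barrier and $V=0$. We seek a point $z$ at which (8) fails strictly, and such that the errors in the checks at $z$ and $\Phi(z)$ are below $\eta$.

Use the coordinates $\zeta=\log x$ and $\omega=\tau xp+\tau^2$, which have constant Jacobian. Then
$$e^{-H}=\exp\big(\zeta-(\omega-\tau^2)^2/(2\tau^2)\big).$$
With $w=\tau xq$ and $u=y/x$, the two iterations and the output are
$$w\leftarrow\omega-w^2\ \ (\text{from }\omega),\qquad u\leftarrow1+w+wu^2\ \ (\text{from }1),\qquad\Phi=(\zeta+\log u,\,-uw+u^2w^2).$$
For small $\omega$, the exact roots give $(\zeta+\theta(\omega),-\omega)$. The function $\theta$ is odd, by the symmetry of (1).

To leading order in $\omega$, the first iteration has initial error $\omega^2$ and multiplies it by $-2\omega$ at each step. The second has initial error $-2\omega$ and multiplies it by $2\omega$. All these functions are analytic near $\omega=0$, and we obtain
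$$\Phi(\zeta,\omega)=\Big(\zeta+\theta(\omega)-(2\omega)^{K+1}+O(\omega^{K+2}),\ -\omega+C_K\omega^{K+2}+O(\omega^{K+3})\Big),$$
where $C_K=2^{K+1}-(-2)^K>0$. Consequently,
$$|\det D\Phi|=1-(K+2)C_K\omega^{K+1}+O(\omega^{K+2}),$$
$$\Phi^2(\zeta,\omega)=\big(\zeta-(2\omega)^{K+1}-(-2\omega)^{K+1},\ \omega\big)+O(\omega^{K+2}).$$

Take $\omega>0$ small. Both checks pass, and $e^{-H\circ\Phi^2}\le e^{-H}(1+O(\omega^{K+2}))$. Thus $\mathsf m\circ\Phi\le\mathsf m\,(1+O(\omega^{K+2}))$. The Jacobian falls short of one at order $\omega^{K+1}$, so (8) fails strictly. ∎

## B Proof of Proposition 3

Near an attracting fixed point, the iteration is a contraction in a suitable norm, uniformly over nearby inputs. By continuity, iterations with nearby inputs enter this neighbourhood after a bounded number of steps. Near its reference input, each solver therefore converges uniformly and geometrically to a $C^1$ branch of roots. Its error is $o(\delta)$.

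It follows that all variables in Step 2 are within $O(\delta)$ of their ideal values. This proves the convergence of the proposal. If a backward iteration converges to a root other than $x$ or $-q$, then $|\xi_2'|$ or $|\xi_1'|$ diverges. The other factors in (6) stay bounded, so $\rho\to0$.

Otherwise, apply Lemma 1 to the triple $(x,c,q)$ computed in Step 2. Let $w^*$ and $x^*$ be the nearby roots of (M) and (P). The matrix $\Gamma$ has bounded inverse, because the roots are attracting. Taylor's formula gives
$$g(x)^{-1}(w-w^*)=\Gamma^{-1}r+O(\delta^2),\qquad x-x^*=\Gamma^{-1}r+O(\delta^2).$$
Hence $|\xi_2'|\to|\xi_1|$. The same argument at $(y,c,-q)$ gives $|\xi_1'|\to|\xi_2|$. The determinant ratio in (6) tends to one. ∎

## C Local estimates

With the fixed-point solvers, the law of the algorithm is affine equivariant. We may therefore use coordinates at any point.

**Lemma 6.** *There is a universal $\lambda_0>0$ with the following property. In coordinates at any point, let $|x|,|w_0|,|c|,|w|\le\lambda\le\lambda_0$. Then (M) and (P) have unique roots $w^*(x,w_0)$ and $x^*(c,w)$ in the ball of radius $3\lambda$. The iterates $\tau q^j$ and $x^j$ of (4) stay in this ball, and are within $O(\lambda^9)$ of the roots for $j\ge8$. Moreover,*
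$$D_{w_0}w^*=I+O(\lambda),\qquad D_cx^*=I+O(\lambda),\qquad D_wx^*=-I+O(\lambda).$$

*Proof.* By (3), the maps $w'\mapsto w_0-N_x(w')$ and $x'\mapsto c-g(x')^{-1}w$ preserve the ball and are $O(\lambda)$-Lipschitz on it. Apply the contraction principle and the implicit function theorem. ∎

In the rest of this appendix, assume A4, $K\ge8$ and
$$R\ge100\sqrt B,\qquad\alpha^2\tau^2R^3\le\kappa^2,\qquad\delta=\kappa/R^2 .\tag{9}$$
Here $\kappa$ is a small universal constant, chosen last. Implied constants do not depend on it. Put $\lambda=\tau R$ and $\sigma=\tau\delta$. Then
$$\alpha^2\lambda^2\le\kappa^2/R,\qquad\sigma=\kappa\lambda/R^3,\qquad\lambda^9\le\kappa\sigma/R .\tag{10}$$

Call $o$ *regular* if $\|\nabla V(o)\|_{o,*}\le R^2$. In coordinates at $o$, the first two derivatives of $\log\det g$ are $O(d)$ and $O(\alpha^2d)$, by (3). So whenever $\|\nabla V(o)\|_{o,*}\lesssim R^2$,
$$\tau^2|\nabla U(x)|\lesssim\lambda^2,\qquad\tau^2\|D^2U(x)\|\lesssim\alpha^2\lambda^2\qquad(|x|\le1/2).\tag{11}$$

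Write $t=c-x$ and $\mathsf f=\tau^2\nabla U(x)+N_x(w)$. For $p=\mathsf p(x,c,q)$ we have $\tau p=g(x)t+\mathsf f$, and therefore
$$\tau^2H(x,p)=\tau^2\big(U(x)+\nabla U(x)^\top t\big)+\tfrac12t^\top g(x)t+t^\top N_x(w)+\tfrac12\|\mathsf f\|_{x,*}^2 .\tag{12}$$
Let $W(c,q)$ be the value of $H(x,\mathsf p(x,c,q))$ at the exact root $x=x^*(c,\tau q)$.

**Lemma 7 (cancellation).** *Suppose that $\|\nabla V(c)\|_{c,*}\lesssim R^2$, $\|q\|_{c,*}\lesssim R$ and $\|x-c\|_c\lesssim\lambda$. With $p$ and $\hat x$ as in (7), put*
$$n_1=\|q-\mathsf q(x,p)\|_{x,*}/\delta,\qquad n_2=\|x-\hat x\|_{\hat x}/\sigma .$$
*If $\min(n_1,n_2)\le R$, then*
$$f_1(x,c,q)=\bar Z^{-1}e^{-W(c,q)+O(\kappa)}\,k(x\mid c,q).$$

*Proof.* Use coordinates at $c$. We have $w_0=g(x)t+N_x(w)=O(\lambda)$. By Lemma 6 and (10), the errors $\tau\mathsf q(x,p)-w^*$ and $\hat x-x^*$ are $O(\kappa\sigma/R)$.

The derivatives of $b_x$ and $a_w$ are $I+O(\lambda)$. Lemma 1 therefore shows that $|w-w^*|$, $|r|$ and $|x-x^*|$ are comparable. By hypothesis, all three are $O(\sigma R)$.

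The second derivatives of $b_x$ and $a_w$ are $O(1)$ and $O(\alpha^2\lambda)$. By Lemma 1 and Taylor's formula, both $g(x)^{-1}(w-w^*)$ and $x-x^*$ equal $\Gamma^{-1}r$ up to an error of order
$$(1+\alpha^2\lambda)\sigma^2R^2=(\lambda+\alpha^2\lambda^2)\,\kappa\sigma/R\lesssim\kappa\sigma/R .$$
Replacing $\|x-\hat x\|_{\hat x}$ by $\|x-\hat x\|_x$ costs $O(\sigma^2R^2)$. Hence $|n_1-n_2|\lesssim\kappa/R$, and so $|n_1^2-n_2^2|\lesssim\kappa$.

Next, $|\log\det g(x)-\log\det g(\hat x)|\lesssim d\sigma R\lesssim\kappa$. For fixed $(c,w)$, the $x$-gradient of the right side of (12) is $O(\lambda)$, by (3), (10) and (11). Thus
$$|H(x,p)-W(c,q)|\lesssim\lambda\sigma R/\tau^2=\kappa .$$
Insert these three estimates in the identity
$$\frac{f_1(x,c,q)}{k(x\mid c,q)}=\bar Z^{-1}e^{-H(x,p)}\,e^{(n_2^2-n_1^2)/2}\Big(\frac{\det g(x)}{\det g(\hat x)}\Big)^{1/2}.\qquad∎$$

**Lemma 8 (energy).** *Suppose that $\|\nabla V(c)\|_{c,*}\lesssim R^2$. On a ball $\|q\|_{c,*}\lesssim R$, the function*
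$$\mathcal R_c(q)=W(c,q)-\tfrac12\|q\|_{c,*}^2$$
*is $O(\alpha^2\tau^2R^3)$-Lipschitz for $\|\cdot\|_{c,*}$.*

*Proof.* Use coordinates at $c$. At the exact root, $x=-t$ and $w=g(x)t$. Write $g=g(x)$ and $\Theta=D^3\phi(x)$. Then $D_tw=g-\Theta[t]=I+O(\lambda)$. We differentiate (12) in $t$ along these roots.

The first term has gradient $-\tau^2D^2U(x)t=O(\alpha^2\lambda^3)$. Since $|\mathsf f|\lesssim\lambda^2$ and $\|D_t\mathsf f\|\lesssim\lambda+\alpha^2\lambda^2$, the last term also has gradient $O(\alpha^2\lambda^3)$. The two middle terms equal $\frac12t^\top gt-\frac12\Theta[t,t,t]$, whose gradient is
$$gt-2\Theta[t,t]+O(\alpha^2\lambda^3).$$
On the other hand, $g=I-\Theta[t]+O(\alpha^2\lambda^2)$, so
$$\nabla_t\tfrac12|w|^2=(g-\Theta[t])gt=gt-2\Theta[t,t]+O(\alpha^2\lambda^3).$$
Hence $\tau^2\mathcal R_c$ has gradient $O(\alpha^2\lambda^3)$ in $t$, and thus in $w=\tau q$. The claim follows, since $\alpha^2\lambda^3/\tau=\alpha^2\tau^2R^3$. ∎

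Let $Y_x$ be the law of the position proposed in Step 2 when $p\sim\mathrm N(0,g(x))$. A failed solve is recorded as a cemetery point.

**Lemma 9 (overlap).** *If $o$ is regular and $\|x-o\|_o\le\kappa\tau$, then $\|Y_x-Y_o\|_{\rm TV}\le1/5$.*

*Proof.* Use coordinates at $o$ and write $p=g(x)^{1/2}z$. Each of the events $|z|>R-1$, $|\xi_1|>R$ and $|\xi_2|>R$ has probability below $10^{-3}$. Outside them, Lemma 6 applies.

Replace the two forward solver outputs by the exact roots. This changes the conditional Gaussian laws of $q$ and $y$ by $O(\lambda^9/\sigma+\sqrt d\,\lambda^9)=O(\kappa)$ in total variation. After the replacement, $y=\mathcal Y(x,\tau z,\sigma\xi)$, where $\mathcal Y(x,u,e)$ is defined by
$$w_0=g(x)^{1/2}u-\tau^2\nabla U(x),\qquad w=w^*(x,w_0)+g(x)^{1/2}e_1,$$
$$c=x+g(x)^{-1}(w_0-N_x(w)),\qquad y^*=x^*(c,-w),\qquad\mathcal Y=y^*+g(y^*)^{-1/2}e_2 .$$
For arguments of size $O(\lambda)$, this map has three properties:

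- it is $O(1)$-Lipschitz;
- $D_u\mathcal Y=2I+O(\lambda)$;
- $D_u\mathcal Y$ is $O(1+\alpha^2\lambda)$-Lipschitz.

The first two follow from Lemma 6, (11) and $D_xN_x(w)=O(\alpha^2\lambda^2)$. For the third, the chain rule expresses $D_u\mathcal Y$ through sums, products and well-conditioned inverses of two kinds of matrices. The first are powers of $g$, which are $O(1)$-Lipschitz. The second are first derivatives of such powers contracted with vectors of size $O(\lambda)$. These are $O(1+\alpha^2\lambda)$-Lipschitz by (3). The bounds (3) extend to $g^{\pm1/2}$ by the power series at $I$.

Fix $\xi$ with $|\xi_1|,|\xi_2|\le R$, so that $|x|+\sigma|\xi|\lesssim\kappa\tau$. By the first two properties and the contraction principle, there is a $C^1$ map $E$ on $\{|z|\le R\}$ such that
$$\mathcal Y(x,\tau z,\sigma\xi)=\mathcal Y(0,\tau(z+E(z)),0),\qquad|E|\lesssim\kappa .$$
Differentiating and using the third property gives $\|DE\|\lesssim(1+\alpha^2\lambda)\kappa\tau$. Since $\tau\sqrt d\le\lambda$, the Frobenius norm satisfies $\|DE\|_F\lesssim\kappa$.

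Multiply $E$ by a smooth cutoff with bounded gradient, equal to one for $|z|\le R-1$ and to zero for $|z|\ge R$. Both bounds persist, and $\mathrm{id}+E$ becomes a diffeomorphism of $\mathbb R^d$. A change of variables and Gaussian integration by parts give
$$\mathrm{KL}\big((\mathrm{id}+E)_\#\gamma\,\|\,\gamma\big)=\int\Big(\tfrac12|E|^2+\operatorname{tr}DE-\log\det(I+DE)\Big)d\gamma\lesssim\kappa^2 .$$
Apply Pinsker's inequality and average over $\xi$. Then $Y_x$ is within $1/100+O(\kappa)$ of the law of $\mathcal Y(0,\tau z,0)$, defined arbitrarily for $|z|>2R$. That law does not depend on $x$, which proves the lemma. ∎

## D From overlap to convergence

**Lemma 10.** *For all $x\in\mathsf M$ and $e\in\mathbb R^d$, we have $\|e\|_x^2\le7\alpha\nu\,|e|_{\mathsf M,x}^2$.*

*Proof.* Normalize $|e|_{\mathsf M,x}=1$. Put $\varphi(t)=\phi(x+te)$, $J(t)=\varphi''(t)+\varphi''(-t)$ and $b=2\sqrt{\alpha(\alpha+1)}$. By (2), $J''\ge-b^2J$ on $[0,1/2]$. Also $J>0$ and $J'(0)=0$. Sturm comparison gives $J(t)\ge J(0)\cos(bt)$ on $[0,1/b]$. Therefore
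$$\frac{2\sin1}{b}\|e\|_x^2\le\varphi'(1/b)-\varphi'(-1/b)\le\frac{2\nu}{1-1/b}\le4\nu ,$$
where the middle inequality uses $D\phi(x)[y-x]\le\nu$. Finally, $b\le2\sqrt2\,\alpha$. ∎

Let $\Pi$ be conditional expectation given the position. The operator $Q_1=\Pi T\Pi$ is the position kernel for $\beta=1$, and it is $\pi$-reversible.

**Lemma 11.** *Let $V$ be convex, $r_0,c_0\in(0,1)$ and $\pi(\mathsf M_0)\ge1-\vartheta$. Suppose that*
$$\|Q_1(x,\cdot)-Q_1(x',\cdot)\|_{\rm TV}\le1-c_0\quad\text{for all }x,x'\in\mathsf M_0\text{ with }\|x'-x\|_x\le r_0 .$$
*Put $\psi=r_0/\sqrt{7\alpha\nu}$. For a universal $C$ and every bounded $\varphi$ with $\bar\pi(\varphi)=0$,*
$$\|Q^n\varphi\|_2^2\le\Big(1-\frac{\beta c_0^2\psi^2}{C}\Big)^n\|\varphi\|_2^2+\frac{C\vartheta}{\psi}\|\varphi\|_\infty^2 .$$

*Proof. Step 1: conductance.* For a log-concave $\pi$ and any measurable partition $A_1,A_2,A_3$ of $\mathsf M$, Lovász & Vempala (2007) prove that
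$$\pi(A_3)\ge d_{\mathsf M}(A_1,A_2)\,\pi(A_1)\pi(A_2).$$
Here $d_{\mathsf M}(x,x')=|x-x'||u-v|/(|u-x||x'-v|)$, where $u,v$ are the ends of the chord and the points are ordered $u,x,x',v$. By Lemma 10,
$$d_{\mathsf M}(x,x')\ge|x'-x|_{\mathsf M,x}\ge\|x'-x\|_x/\sqrt{7\alpha\nu}.$$

The reversible kernel $P=Q_1^2$ inherits the overlap hypothesis. Let $\pi(A)\le1/2$. Let $A_1$ and $A_2$ consist of the points of $A\cap\mathsf M_0$ and $A^c\cap\mathsf M_0$, respectively, from which $P$ crosses to the other side with probability below $c_0/2$. Let $A_3$ be the rest. Then $d_{\mathsf M}(A_1,A_2)\ge\psi$.

If $\pi(A_1)\ge\pi(A)/2$ and $\pi(A_2)\ge\pi(A^c)/2$, we get $\pi(A_3)\ge\psi\pi(A)/8$. Otherwise $\pi(A_3)\ge\pi(A)/2$. In both cases, reversibility yields
$$\int_AP(x,A^c)\,\pi(dx)\ge\frac{c_0}4\Big(\frac\psi8\pi(A)-\vartheta\Big).$$

*Step 2: a weak Poincaré inequality.* The Dirichlet form of $P$ is $\mathcal E(u)=\|u\|_2^2-\|Q_1u\|_2^2$. Let $u\ge0$ be bounded, with $\pi(u>0)\le1/2$. Integrating Step 1 over the level sets of $u^2$ and using Cauchy–Schwarz gives
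$$\frac{c_0}4\Big(\frac\psi8\|u\|_2^2-\vartheta\|u\|_\infty^2\Big)\le\sqrt{2\mathcal E(u)}\,\|u\|_2 .$$
For a general bounded $u$, subtract a median and apply this to the positive and negative parts. We obtain
$$\operatorname{Var}_\pi(u)\lesssim(c_0\psi)^{-2}\mathcal E(u)+\vartheta\psi^{-1}\|u\|_\infty^2 .\tag{13}$$

*Step 3: partial refreshment.* Put $\mathcal D=\|\varphi\|_2^2-\|Q\varphi\|_2^2$. The operator $P_0$ fixes functions of the position, and it has norm at most $\sqrt{1-\beta}$ on their orthogonal complement. Applying this to each of the two factors $P_0$ in $Q$ gives
$$\|\varphi-\Pi\varphi\|_2^2\le\mathcal D/\beta,\qquad\|\varphi\|_2^2-\|\Pi TSP_0\varphi\|_2^2\le\mathcal D/\beta .$$
The quadratic form $\mathcal F(u)=\|u\|_2^2-\|\Pi TSu\|_2^2$ lies between $0$ and $\|u\|_2^2$. It equals $\mathcal E$ on functions of the position. Hence
$$\mathcal E(\Pi\varphi)\le2\mathcal F(P_0\varphi)+2\|P_0\varphi-\Pi\varphi\|_2^2\le4\mathcal D/\beta .$$
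With (13), this gives
$$\|\varphi\|_2^2\lesssim\frac{\mathcal D}{\beta c_0^2\psi^2}+\frac\vartheta\psi\|\varphi\|_\infty^2 .$$
Iterate this inequality, using $\|Q\varphi\|_\infty\le\|\varphi\|_\infty$. ∎

## E Proofs of Theorems 4(c) and 5

### E.1 Proof of Theorem 4(c)

Use coordinates at any $o$. Restrict $x,y,c$ and $\tau q$ to the ball of a sufficiently small universal radius $r_0$. By Lemma 6, all four solver outputs are defined and bounded. The gradient bound controls $p$, $\tilde p$ and $V(y)-V(x)$.

It follows that $\min(f,f\circ\iota)/\pi(x)$ is bounded below by a positive constant independent of $o$. Integrate over $(c,q)$. For every $x$ in the ball, $Q_1(x,\cdot)$ then dominates a fixed multiple of Lebesgue measure on the ball. Lemma 11 applies with $\vartheta=0$, and bounded functions are dense in $L^2$. ∎

### E.2 A tail bound for the gradient

**Lemma 12.** *Under A4, for every integer $j\ge0$,*
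$$\pi\big(\|\nabla V(x)\|_{x,*}\ge10B+4+4j\big)\le2^{-j}.$$

*Proof.* Let $v=g^{-1}\nabla V$ and $t=\|v\|_x$. Self-concordance and A4 give
$$\operatorname{div}v\le dB+2dt,\qquad|Dt[e]|\le(B+t)\|e\|_x .$$
Fix $u\ge10B$. Let $\omega$ be $0$ below $u$, be $1$ above $u+4$, and be linear in between. The field $X=\omega(t)v/t$ satisfies $\|X\|_x\le1$, $\nabla V^\top X=t\omega(t)$ and
$$\operatorname{div}X\le\omega\,(dB/t+2d)+(\omega'+\omega/t)(B+t)\le\tfrac12t\omega+2t\omega' .$$

Integrate by parts against $\pi$ with the cutoff $\chi(\phi/n)$, where $\chi$ is a smooth bump equal to one near zero. This cutoff has compact support in $\mathsf M$, and its derivative along $X$ is $O(\sqrt\nu/n)$. Letting $n\to\infty$ gives $\mathbb E[t\omega]\le4\,\mathbb E[t\omega']$. Hence
$$\mathbb E[t;\,t\ge u+4]\le\mathbb E[t;\,u\le t<u+4].$$
So $\mathbb E[t;\,t\ge u]$ is at most $10B+4$ at $u=10B+4$, and it at least halves each time $u$ increases by $4$. Markov's inequality concludes. ∎

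### E.3 Proof of Theorem 5

Take $c_\star=10^{-4}\kappa$. Let $R=100\sqrt B$ in case (a) and $R=100\sqrt{B+\ell}$ in case (b). Then (9) holds.

Consider one transition of $Q_1$, with $p=g(x)^{1/2}z$. Let $\mathcal G$ be the event that $x$ is regular and $|z|,|\xi_1|,|\xi_2|\le R$. On $\mathcal G$, Lemma 6 shows that $x$ and $y$ are within $O(\lambda)$ of $c$. Moreover, for a universal $C_1\ge1$, the midpoint lies in
$$\mathcal C=\{(c,q):\|\nabla V(c)\|_{c,*}\le C_1R^2,\ \|q\|_{c,*}\le C_1R\}.$$
Lemma 7 applies to $(x,c,q)$, where $n_1=|\xi_1|$, and to $(y,c,-q)$, where $n_2=|\xi_2|$. Therefore
$$\log\rho=\mathcal R_c(q)-\mathcal R_c(-q)+O(\kappa)\qquad\text{on }\mathcal G.\tag{14}$$

Let $\mathsf M_0$ be the set of regular $x$ such that $\mathbb P(\rho\ge e^{-2}\mid x)\ge9/10$. For $x\in\mathsf M_0$, the measure $Q_1(x,\cdot)$ dominates $e^{-2}$ times a part of $Y_x$ of mass at least $9/10$. By Lemma 9, the hypothesis of Lemma 11 holds with $r_0=\kappa\tau$ and $c_0=\frac35e^{-2}$. It remains to bound $\vartheta=\pi(\mathsf M_0^c)$.

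*Case (a).* Every point is regular, and $\mathbb P(\mathcal G\mid x)\ge9/10$. Since $\alpha^2\tau^2R^4\le\kappa^2$, Lemma 8 and (14) give $|\log\rho|\lesssim\kappa$ on $\mathcal G$. Thus $\mathsf M_0=\mathsf M$, and Lemma 11 proves (a).

*Case (b).* Let $x\sim\pi$. Lemma 12 and Gaussian concentration give $\mathbb P(\mathcal G^c)\lesssim e^{-\ell}$. Define
$$\mathcal B=\{(c,q)\in\mathcal C:\mathcal R_c(-q)-\mathcal R_c(q)>1\}.$$
Fix $c$ and use coordinates at $c$. By Lemma 8, $\mathcal R_c$ extends from the ball $|q|\le C_1R$ to an $L$-Lipschitz function on $\mathbb R^d$, with $L\lesssim\kappa^2/\sqrt\ell$. Let $\bar{\mathcal R}$ be its mean under $\gamma$.

The function $\mathcal R_c(-q)-\mathcal R_c(q)$ is odd and $2L$-Lipschitz, so it exceeds one with $\gamma$-probability at most $e^{-1/(8L^2)}$. Cauchy–Schwarz and Gaussian concentration give
$$\int\mathbf 1_{\mathcal B}\,e^{-\mathcal R_c}d\gamma\le e^{-\bar{\mathcal R}+L^2-1/(16L^2)}\lesssim e^{-\bar{\mathcal R}-\ell},\qquad\int_{|q|\le C_1R}e^{-\mathcal R_c}d\gamma\gtrsim e^{-\bar{\mathcal R}} .$$
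Comparing these bounds for each $c$ and integrating over $c$ yields
$$\int_{\mathcal B}e^{-W}dc\,dq\lesssim e^{-\ell}\int_{\mathcal C}e^{-W}dc\,dq .\tag{15}$$

We now use Lemma 7 in both directions. Its upper bound gives
$$\mathbb P\big(\mathcal G,\ (c,q)\in\mathcal B\big)\lesssim\bar Z^{-1}\int_{\mathcal B}e^{-W}.$$
For $(c,q)\in\mathcal C$, its lower bound applies to all $x$ with $n_2\le R$. These points carry at least half the mass of $k(\cdot\mid c,q)$, so
$$\bar Z^{-1}\int_{\mathcal C}e^{-W}\lesssim\int f_1\le1 .$$
Together with (14) and (15), this shows that $\mathbb P(\rho<e^{-2})\lesssim e^{-\ell}$. Markov's inequality then gives $\vartheta\lesssim e^{-\ell}$.

Finally, let $\varphi=\mathbf 1_A-\bar\pi(A)$ for a Borel set $A$. By Lemma 11, for a universal $C'$,
$$|\mu Q^n(A)-\bar\pi(A)|^2\le\Lambda\|Q^n\varphi\|_2^2\le\Lambda\exp\Big(-\frac{\beta h^2n}{C'\alpha\nu}\Big)+\frac{C'\Lambda\sqrt{\alpha\nu}}{h}\,e^{-\ell}.$$
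For the stated $\ell$, $h$ and $n$, with $C$ large enough, each term is at most $\varepsilon^2/2$. ∎
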